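\documentclass[12pt]{amsart}
\usepackage{fullpage,amssymb,tikz}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cg}{\mathcal{G}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\csep}[3]{[#1 \perp_{C^\ast} #2 \mid #3]}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\skel}{skel}

\begin{document}

\title{A Short Correctness Proof for the PCstar Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Max-linear Bayesian networks satisfy conditional independence statements that
d-separation does not predict. Am\'endola, Hollering and Nowell designed the
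\texttt{PCstar} algorithm to learn such a network from a $C^\ast$-separation
oracle. We derive the correctness of its skeleton, collider and cycle steps, and
its $\mathcal{O}(n^{d+2})$ running time without the cycle step, from one
elementary lemma about ancestral sets. The proof does not need generic weights.
The cycle clause of the original theorem requires a correction: we give a
five-node example on which no algorithm can satisfy it, and we prove it under the
stronger hypothesis on which the original argument relies.
\end{abstract}
\maketitle

\section{Introduction}

A structural equation model on a directed acyclic graph (DAG) expresses each
variable through its parents and a noise term. In the \emph{max-linear Bayesian
networks} (MLBNs) of Gissibl and Kl\"uppelberg \cite{GK}, which describe how
extreme events spread, the equations are
\[
  X_j=\bigvee_{i\in\pa(j)} c_{ij}X_i\vee Z_j ,
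\]
with $\vee=\max$, positive edge weights $c_{ij}$ and independent noise variables
$Z_j$. Conditional independence in these models is governed by $C^\ast$-separation,
which depends on the weights, and by its unweighted relative, $\ast$-separation
\cite{AKLT,AHST}. Both can hold where d-separation fails, so the usual analysis of
the PC algorithm \cite{SG} does not apply as it stands.

Am\'endola, Hollering and Nowell \cite{AHN} showed that PC is unaffected when its
d-separation oracle is replaced by $\ast$-separation. For $C^\ast$-separation they
introduced a new algorithm, \texttt{PCstar}. Their main theorem
\cite[Theorem~4.18]{AHN} asserts that it recovers the skeleton, the unshielded
colliders and the orientable induced cycles of the weighted transitive reduction
of the true DAG. It also bounds the running time without the cycle step by
$\mathcal{O}(n^{d+2})$, for $n$ nodes and maximal in-degree $d$. Their proof
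transfers the skeleton result from the unweighted case, using a comparison of
separation criteria from \cite{AKLT} and a result on generic weights from
\cite{BFHN}. Colliders and cycles each receive their own analysis of connecting
paths, with isolated cycles treated before general ones.

In this paper we obtain every $C^\ast$-separation that is needed from
Lemma~\ref{lem:key}, whose proof looks only at the last edge of a connecting path.
Applied to the nodes preceding a given node in a topological order, the lemma gives
the skeleton, the colliders and the running time. Applied to the ancestors of a
node on a cycle, it gives the cycle rule. No comparison of separation criteria and
no genericity assumption is involved.

The statements on the skeleton, the colliders and the running time are proved in
full. \emph{For the statement on cycles we strengthen the hypothesis, because it is
false as printed.} The definition of an orientable cycle in \cite{AHN} asks that
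critical paths from the cycle to its sink stay on the cycle, while the proof there
uses this property for critical paths between any two nodes of the cycle.
Example~\ref{ex:counter} shows that no algorithm can succeed under the first
condition. We prove that the rule of \cite{AHN} succeeds under the second, which
covers every cycle passing the checkable test of \cite[Proposition~4.15]{AHN}.

Some of the ingredients are borrowed. Working inside an ancestral set is a
classical device for d-separation \cite{LDLL}. Searching the possible parent sets
for a separator that contains the middle node of a triple is the collider test of
the conservative PC algorithm of Ramsey, Spirtes and Zhang \cite{RSZ}, and our
deduction of the skeleton and colliders from separation statements follows their
reasoning. The counting rule for cycles is that of \cite{AHN}.

Section~\ref{sec:prelim} fixes notation and recalls the PC algorithm.
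Section~\ref{sec:unweighted} reproves the unweighted result, which is not used
afterwards. The main theorem is proved in Section~\ref{sec:weighted}.
Section~\ref{sec:outlook} explains how to proceed when $d$ is unknown.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph terminology}
All graphs have node set $V$, with $|V|=n$. In a DAG, $\pa(j)$ is the set of
parents of $j$, and $\An(K)$ consists of $K$ and all ancestors of its nodes. A set
$U$ is \emph{ancestral} if $\An(U)=U$. We write $<$ for a fixed topological order,
so that $i\to j$ implies $i<j$, and $\skel$ for the undirected skeleton. A triple
$i-k-j$ is \emph{unshielded} if $i$ and $j$ are non-adjacent, and a
\emph{collider} if $i\to k\leftarrow j$. The \emph{pattern} of a DAG is its
skeleton with the unshielded colliders oriented. Its \emph{CPDAG} is its skeleton
with those arrows that are common to all DAGs having that pattern.

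\subsection{Separation criteria}
Let $K\subseteq V\setminus\{i,j\}$. A path between $i$ and $j$ in a DAG $\cg$ is
\emph{d-connecting} given $K$ if its colliders lie in $\An(K)$ and its other nodes
lie outside $K$. It is \emph{$\ast$-connecting} if, in addition, it has at most
one collider. The absence of such paths is called \emph{d-separation} and
\emph{$\ast$-separation}, respectively.

Now give the edges of $\cg$ positive weights $C=(c_{ij})$. The weight of a directed
path is the product of its edge weights, and the path is \emph{critical} if no
directed path with the same ends is heavier. Segments of critical paths are
critical. Given $K$, write
\[
 u\Rightarrow v \quad\text{if $u$ is an ancestor of $v$ and no critical $u$--$v$
 path has an interior node in $K$.}
\]
These arrows form the \emph{critical DAG}. A \emph{connecting path} between $i$
and $j$ is a path that has, up to exchanging $i$ and $j$, one of the forms
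\begin{equation}\label{eq:five}
\begin{gathered}
 i\Rightarrow j,\qquad i\Leftarrow p\Rightarrow j,\qquad
 i\Rightarrow \ell\Leftarrow j,\\
 i\Leftarrow p\Rightarrow\ell\Leftarrow j,\qquad
 i\Leftarrow p\Rightarrow\ell\Leftarrow q\Rightarrow j,
\end{gathered}
\end{equation}
where $\ell\in K$ and $p,q\notin K$. If there is none, $K$
\emph{$C^\ast$-separates} $i$ and $j$, written $\csep{i}{j}{K}$.

\subsection{The PC algorithm}\label{sec:pc}
The \emph{skeleton step} starts from the complete graph. In round $r=0,1,\dots$ it
tests each remaining edge $i-j$ against the $r$-element sets of other current
neighbors of $i$, and likewise of $j$. If the oracle reports a separating set, the
edge is deleted and the set is recorded. The following observation is standard;
see \cite{SG,RSZ}.

\begin{lemma}\label{lem:pc}
Let $\cd$ be a DAG with in-degrees at most $d$. Suppose that the oracle never
separates adjacent nodes of $\cd$, and that it separates non-adjacent nodes $i<j$
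given $\pa(j)$. Then from the end of round $d$ on, the current graph is
$\skel(\cd)$.
\end{lemma}
\begin{proof}
No edge of $\cd$ is deleted, so the parents of $j$ remain its neighbors. A false
edge $i-j$ with $i<j$ is therefore deleted in round $|\pa(j)|$ at the latest.
\end{proof}

The \emph{orientation step} applies $\mathcal{R}1$ below, and then
$\mathcal{R}2$--$\mathcal{R}4$ for as long as possible.
\begin{itemize}
\item[($\mathcal{R}1$)] Make an unshielded triple $i-k-j$ a collider if $k$ is not
 in the set recorded for $i,j$.
\item[($\mathcal{R}2$)] If $i\to k-j$ is unshielded, orient $k\to j$.
\item[($\mathcal{R}3$)] If $i\to k\to j$ and $i-j$, orient $i\to j$.
\item[($\mathcal{R}4$)] If $j-i-k$ is unshielded, $j\to\ell\leftarrow k$ and
 $i-\ell$, orient $i\to\ell$.
\end{itemize}
We use two classical facts about $\mathcal{R}2$--$\mathcal{R}4$, which do not
involve the oracle \cite{Meek}. Started from the pattern of a DAG $\cd$, these
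rules produce its CPDAG. Started from the pattern together with any further arrows
of $\cd$, they add only arrows of $\cd$.

In running times, an oracle call has unit cost and constants may depend on $d$.

\section{The PC algorithm with a $\ast$-separation oracle}\label{sec:unweighted}

The unweighted case already shows the shape of the argument.

\begin{theorem}[{\cite[Theorem~3.1]{AHN}}]
For every DAG $\cg$, the PC algorithm returns the same CPDAG with a
$\ast$-separation oracle as with a d-separation oracle.
\end{theorem}
\begin{proof}
Neither oracle separates adjacent nodes. Let $i<j$ be non-adjacent, and condition
on $\pa(j)$. A path from $j$ to $i$ that starts through a parent of $j$ is blocked
there. One that starts through a child cannot be directed all the way to $i$, and
its first collider comes after $j$ in the order, hence lies outside $\An(\pa(j))$.
So Lemma~\ref{lem:pc} applies to both oracles.

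Let $i-k-j$ be unshielded and let $K$ be the recorded set. The path $(i,k,j)$ has
at most one collider, so under either oracle it is not d-connecting given $K$. Thus
$k\notin K$ if the triple is a collider, and $k\in K$ otherwise. In both runs
$\mathcal{R}1$ produces the pattern of $\cg$.
\end{proof}

\section{The PCstar algorithm with a $C^\ast$-separation oracle}
\label{sec:weighted}

Fix a weighted DAG $(\cg,C)$. Ties between path weights are allowed. Every
separation in this section comes from the next lemma.

\begin{lemma}\label{lem:key}
Let $U$ be ancestral, $K\subseteq U$ and $v\notin U$. If no $u\in U\setminus K$
satisfies $u\Rightarrow v$ given $K$, then $\csep{i}{v}{K}$ for all
$i\in U\setminus K$.
\end{lemma}
\begin{proof}
Suppose there is a connecting path between $i$ and $v$, and let $u$ be the node
next to $v$. By \eqref{eq:five}, $u$ belongs to $K\cup\{i\}$ or has an arrow into
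that set, so $u\in U$. Since $v\notin U$, the last edge must be $u\Rightarrow v$.
No arrow in \eqref{eq:five} has its tail in $K$, so $u\in U\setminus K$, a
contradiction.
\end{proof}

\subsection{The skeleton of the weighted transitive reduction}
The \emph{weighted transitive reduction} $\ct=\cg^{tr}_C$ consists of those edges
of $\cg$ that are the unique critical path between their ends. It is the minimum
max-linear DAG of \cite{GK}. From now on, parents and adjacency refer to $\ct$, and
$d$ is any upper bound for the in-degrees of $\ct$, such as the maximal in-degree
of $\cg$.

If a critical path uses an edge outside $\ct$, we can replace that edge by a
critical path with at least two edges. The result is again a critical path, as
$\cg$ is acyclic, and it has gained nodes. Repeating this, we reach a critical path
in $\ct$ through all the original nodes. Hence $\cg$ and $\ct$ have the same
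ancestor relation, and \emph{only critical paths in $\ct$ need to be considered}.

An edge $u\to v$ of $\ct$ gives $u\Rightarrow v$ for every $K$. The first and third
forms in \eqref{eq:five} then show that
\begin{equation}\label{eq:conn}
\text{$\csep{i}{j}{K}$ fails if $i,j$ are adjacent, or if $i\to k\leftarrow j$ in
$\ct$ with $k\in K$.}
\end{equation}

\begin{corollary}\label{cor:local}
If $i<j$ and $\pa(j)\subseteq K\subseteq\{u:u<j\}\setminus\{i\}$, then
$\csep{i}{j}{K}$. Consequently, rounds $0,\dots,d$ of the skeleton step return
$\skel(\ct)$.
\end{corollary}
\begin{proof}
A critical path in $\ct$ from a node outside $K$ to $j$ has a parent of $j$ in its
interior. So Lemma~\ref{lem:key} applies to $U=\{u:u<j\}$ and $v=j$. The second
claim follows from \eqref{eq:conn} and Lemma~\ref{lem:pc}.
\end{proof}

\subsection{Colliders}
A single recorded separator no longer suffices for $\mathcal{R}1$
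\cite[Example~4.9]{AHN}. The test used in \cite{AHN} is condition (3) below. Since
the parents are unknown, it has to be carried out by a search, and condition (2)
shows that sets of size at most $d$ are enough.

\begin{proposition}\label{prop:coll}
For an unshielded triple $i-k-j$ of $\ct$, the following are equivalent:
\begin{enumerate}
\item the triple is not a collider;
\item $\csep{i}{j}{K}$ for some $K$ with $k\in K$ and $|K|\le d$;
\item $\csep{i}{j}{\{k\}\cup\pa(i)\cup\pa(j)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:conn}, each of (2) and (3) implies (1). Assume (1), with $i<j$. If
$j\to k$, then $i<k$ and the triple is a collider. So $k\in\pa(j)$, and
Corollary~\ref{cor:local} gives (2) with $K=\pa(j)$ and (3) with
$K=\pa(i)\cup\pa(j)$.
\end{proof}

\subsection{Induced cycles}
Let $W\subseteq V$ induce a cycle in $\skel(\ct)$ with exactly one unshielded
collider $k_1\to k\leftarrow k_2$. The cycle consists of two directed paths, its
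\emph{arms}, from a \emph{source} $s$ to the \emph{sink} $k$, so orienting it
amounts to finding $s$. For $i\in W\setminus\{k_1,k,k_2\}$ put
\[
 S(i)=\bigl\{\,j\in W\setminus\{i,k\} :
 \csep{i}{k}{\{j\}\cup L}\text{ for some }L\subseteq V\setminus W\,\bigr\}.
\]
The \emph{counting rule} of \cite[Lemma~4.14]{AHN} takes as source the node $i$
with the largest nonempty $S(i)$. If all these sets are empty it orients nothing.
This is meant to happen exactly when $s\in\{k_1,k_2\}$, a case that
\cite[Remark~4.16]{AHN} exempts from orientation.

In \cite{AHN}, where $C$ is generic in the sense that critical paths are unique,
the cycle is called \emph{orientable} if the critical path from each of its nodes
to $k$ stays in $W$. This condition is too weak.

\begin{example}\label{ex:counter}
Let $\cg$ be the DAG on the left, with $c_{14}=1$ and
$c_{12}=c_{13}=c_{23}=c_{34}=c_{25}=c_{45}=\frac12$.
\begin{center}
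\begin{tikzpicture}[>=stealth,thick,v/.style={circle,draw,inner sep=2pt}]
 \node[v] (a1) at (0,2) {$1$};   \node[v] (a2) at (-1.6,0) {$2$};
 \node[v] (a3) at (0,.7) {$3$};  \node[v] (a4) at (1.6,0) {$4$};
 \node[v] (a5) at (0,-1) {$5$};  \node at (-1.7,1.7) {$\cg$};
 \foreach \x/\y in {1/2,1/3,1/4,2/3,3/4,2/5,4/5} \draw[->] (a\x)--(a\y);
 \begin{scope}[xshift=6cm]
 \node[v] (b1) at (0,2) {$1$};   \node[v] (b2) at (-1.6,0) {$2$};
 \node[v] (b3) at (0,.7) {$3$};  \node[v] (b4) at (1.6,0) {$4$};
 \node[v] (b5) at (0,-1) {$5$};  \node at (-1.7,1.7) {$\cg'$};
 \foreach \x/\y in {3/2,3/1,3/4,2/1,1/4,2/5,4/5} \draw[->] (b\x)--(b\y);
 \end{scope}
\end{tikzpicture}
\end{center}
The critical paths are the seven edges together with $1\to4\to5$, $3\to4\to5$ and
$2\to3\to4$. So $C$ is generic and $\ct=\cg$. The three non-adjacent pairs have the
following connecting paths.
\begin{itemize}
\item For $1,5$: if $4\notin K$, then $1\Rightarrow5$. If $4\in K$ and
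 $2\notin K$, take $1\Rightarrow3\Leftarrow2\Rightarrow5$ when $3\in K$, and
 $1\Rightarrow4\Leftarrow2\Rightarrow5$ when $3\notin K$.
\item For $3,5$: take $3\Rightarrow5$ if $4\notin K$, and
 $3\Leftarrow2\Rightarrow5$ if $2\notin K$.
\item For $2,4$: take $2\Rightarrow4$ if $3\notin K$, $2\Leftarrow1\Rightarrow4$
 if $1\notin K$, and $2\Rightarrow5\Leftarrow4$ if $5\in K$.
\end{itemize}
Corollary~\ref{cor:local} covers all other cases, so the complete list of
separations is
\[
 \csep{1}{5}{24},\quad \csep{1}{5}{234},\quad \csep{3}{5}{24},\quad
 \csep{3}{5}{124},\quad \csep{2}{4}{13}.
\]
This list is symmetric in $1$ and $3$. Exchanging these two labels therefore gives
a weighted DAG $\cg'$ with the same oracle. In both DAGs the orientable cycles are
$W=\{1,2,4,5\}$ and $\{2,3,4,5\}$.

In $\cg$, the source of $W$ is $1$, which is not adjacent to the sink, and yet
$S(1)=\emptyset$. So the counting rule fails. No other rule can replace it: an
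algorithm that outputs $1\to2$ for $\cg$ also does so for $\cg'$, where the edge is
$2\to1$.
\end{example}

The trouble is the critical path $2\to3\to4$, which leaves $W$ and returns. We call
the cycle \emph{strongly orientable} if every critical path with both ends in $W$
stays in $W$. The proof of \cite[Lemma~4.14]{AHN} treats this property as a
consequence of orientability.

\begin{lemma}\label{lem:cycle}
Suppose that the cycle on $W$ is strongly orientable. If $s\in\{k_1,k_2\}$, every
$S(i)$ is empty. Otherwise $S(s)$ is nonempty and properly contains every other
$S(i)$.
\end{lemma}
\begin{proof}
Since the cycle is induced, the critical paths in $\ct$ between nodes of $W$ are
segments of arms. Let $A$ be the set of interior nodes of the critical arms. If
$s\in\{k_1,k_2\}$, the edge $s\to k$ of $\ct$ is the only critical arm and
$A=\emptyset$. Otherwise $A\ne\emptyset$. It remains to prove two claims.

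\emph{If $s\notin\{k_1,k_2\}$, then $A\subseteq S(s)$.} For $j\in A$, let
$U=\An(j)$ and $K=\{j\}\cup(U\setminus W)$. A node $u\in U\setminus K$ is an
ancestor of $j$ in $W$, so it precedes $j$ on the critical arm through $j$. The
segment of this arm from $u$ to $k$ is critical and passes through $j$, so
$u\not\Rightarrow k$. Lemma~\ref{lem:key} gives $\csep{s}{k}{K}$.

\emph{If $i\ne s$ and $S(i)\neq\emptyset$, then $S(i)\subsetneq A$.} Let
$\csep{i}{k}{K}$ with $K\cap W=\{j\}$. Since $i\not\Rightarrow k$, the node $j$
lies between $i$ and $k$ on their arm. Hence $s\notin K$ and $s\Rightarrow i$. As
$i\Leftarrow s\Rightarrow k$ would be connecting, $s\not\Rightarrow k$, so the arm
through $i$ and $j$ is critical. Thus $j\in A$ and $i\in A\setminus S(i)$.
\end{proof}

\begin{remark}\label{rem:test}
The sufficient condition for orientability in \cite[Proposition~4.15]{AHN}, which
can be read off from the pattern, is that every path in $\ct$ from
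$W\setminus\{k\}$ to $k$ that leaves $W$ contains an unshielded collider. It also
implies strong orientability. Indeed, a critical path in $\ct$ that leaves $W$ and
returns could be continued along an arm to $k$, and the resulting directed path
would have no collider.
\end{remark}

We can now state the algorithm and the main theorem. As in \cite{AHN}, the optional
step is run on cycles that are known to meet the hypothesis, for instance by
Remark~\ref{rem:test}.

\medskip
\noindent\textbf{Algorithm} (\texttt{PCstar}).
\begin{enumerate}
\item Run rounds $0,\dots,d$ of the skeleton step.
\item For each non-adjacent pair, record the union of all its separating sets of
 size at most $d$. Apply $\mathcal{R}1$.
\item (Optional.) Apply the counting rule to each strongly orientable induced
 cycle.
\item Apply $\mathcal{R}2$--$\mathcal{R}4$ for as long as possible.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~4.18]{AHN}}, with the cycle hypothesis corrected]
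\label{thm:main}
Run \texttt{PCstar} with the $C^\ast$-separation oracle of any weighted DAG
$(\cg,C)$. The output has the skeleton and the unshielded colliders of
$\cg^{tr}_C$, and all its arrows are arrows of $\cg^{tr}_C$.
\begin{enumerate}
\item[(a)] Without Step 3, the output is the CPDAG of $\cg^{tr}_C$, and the running
 time is $\mathcal{O}(n^{d+2})$.
\item[(b)] With Step 3, every strongly orientable induced cycle whose source is not
 adjacent to its sink is completely oriented.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:local} and Proposition~\ref{prop:coll}, Steps 1 and 2 produce
the pattern of $\ct$. By Lemma~\ref{lem:cycle}, Step 3 orients the cycles in (b)
correctly and does nothing else. The two facts on $\mathcal{R}2$--$\mathcal{R}4$
in Section~\ref{sec:pc} now give all claims about the output.

Steps 1 and 2 query only triples $(i,j,K)$ with $|K|\le d$, and there are
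$\mathcal{O}(n^{d+2})$ of these. The graph $\ct$ has at most $dn$ edges, hence
$\mathcal{O}(n^2)$ unshielded triples. Each of $\mathcal{R}2$--$\mathcal{R}4$
involves an undirected edge and at most two known parents of its ends, so an
applicable rule can be found in time $\mathcal{O}(n)$. At most $dn$ rules are
applied, so Step 4 takes time $\mathcal{O}(n^2)$.
\end{proof}

\section{Implementation and outlook}\label{sec:outlook}

The running time, here as in \cite{AHN}, relies on stopping the search at sets of
size $d$. Without a cutoff the output is still correct, but on a star directed away
from its center the search takes exponential time. We add a stopping rule that
needs no prior knowledge of $d$. It plays no part in the proof of
Theorem~\ref{thm:main}.

\begin{remark}
For $b=0,1,\dots$, run Steps 1 and 2 with $b$ in place of $d$. If no edge receives
both directions, try to orient the remaining edges to form a DAG $\cd$ without new
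unshielded colliders. Such an extension can be found, or shown not to exist, in
time $\mathcal{O}(n^3)$ \cite{WBL}. Stop if the extension found has in-degrees at
most $b$. We claim that this happens first when $b$ is the maximal in-degree
$\delta$ of $\ct$.

By \eqref{eq:conn}, $\skel(\cd)$ contains $\skel(\ct)$, and each collider of $\ct$
that is unshielded in $\cd$ is a collider of $\cd$. Let $v$ have $\delta$ parents
in $\ct$, and let $j$ be the last node of $F=\{v\}\cup\pa(v)$ in a topological
order of $\cd$. If some $i\in F\setminus\{j\}$ were not adjacent to $j$ in $\cd$,
we would have $i\to v\leftarrow j$ in $\ct$ and hence in $\cd$, contrary to the
choice of $j$. So $j$ has at least $\delta$ parents in $\cd$, and we do not stop at
any $b<\delta$. For $b=\delta$ we obtain the pattern of $\ct$, so an extension
$\cd$ exists. The same argument with $\cd$ and $\ct$ exchanged bounds its
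in-degrees by $\delta$. The total time is $\mathcal{O}(n^{\delta+2})$, since for
$\delta=0$ there are no edges to orient.
\end{remark}

On a cycle that is merely orientable, the sets $S(i)$ still carry correct
information. If $j\in S(i)$, then $j$ lies on the critical path from $i$ to $k$, so
the arc of the cycle from $i$ through $j$ to $k$ is directed towards $k$.
Example~\ref{ex:counter} shows that the source may nevertheless be impossible to
identify. It would be useful to have a graphical description of exactly those
arrows of $\cg^{tr}_C$ that the oracle determines.

\end{document}
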